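# Almost sure convergence of an adaptive non-isotropic ES to saddle points

Claude

*Autonomous unpublished manuscript*

**Abstract:** Auger, Le Bris and Schoenauer studied the $(1,\lambda)$-ES whose Gaussian mutation in each coordinate is proportional to the corresponding partial derivative, and showed, without convexity, that the gradient tends to zero for small step-sizes. We prove that in dimension $d\ge2$ this cannot be improved to convergence to local minimizers. For every $\lambda\ge2$, every step-size $\sigma>0$ and every $d\ge3$, we construct an open set of indefinite quadratic forms, of arbitrarily small norm, on which the algorithm converges to the saddle point almost surely, geometrically, and from every starting point. These Hessians depend on $\lambda$ and $\sigma$, are ill-conditioned, and can have any index from $1$ to $d-2$. A critical point with such a Hessian is locally attracting for every $C^2$ function with bounded second derivatives. Suitable diagonal saddles of any index up to $d-1$ attract with positive probability, whereas nondegenerate local maxima never do.

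**Key-words:** evolution strategies, non-isotropic mutations, saddle points, supermartingales, stabilization by noise

## 1 Introduction

Global convergence results for Evolution Strategies (ES) were first obtained on the sphere and on convex functions [2, 11]. Auger, Le Bris and Schoenauer [1] dispensed with convexity for an adaptive $(1,\lambda)$-ES in which each coordinate is mutated in proportion to its own partial derivative. Their Theorem 5 states that, in dimension one, $f'(X^n)$ tends to zero in $L^2$ if $f$ is bounded from below, $f''$ is bounded and the step-size is below a critical value. They also sketch an extension to any dimension. Which critical points are reached is left open.

Results on other algorithms suggest that these should be local minimizers. Under standard assumptions, nondegenerate saddles are avoided by gradient descent [9], by stochastic approximation with persistent noise [10], and by randomized coordinate descent [3]. The $(1+1)$-ES with the one-fifth rule almost surely passes the saddle of every nondegenerate indefinite quadratic form, however ill-conditioned [6]. On the other hand, stochastic gradient descent can be trapped by suitable sampling noise, even at a local maximum [12, 13].

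The algorithm of [1] evaluates $f$ exactly and always selects the best offspring. We show that this excludes nondegenerate maxima (Theorem 1), but not saddles. Some diagonal saddles attract with positive probability in every dimension $d\ge2$ (Theorem 2). Our main result, Theorem 3, shows that for $d\ge3$ the failure can be both certain and stable under perturbation. Given $\lambda$ and $\sigma$, there is an open set of indefinite quadratic forms on which the saddle attracts every starting point with probability one. This occurs even when $f(X^n)$ is a supermartingale whose expectation tends to $-\infty$.

The mechanism is as follows. A coordinate with a comparatively small partial derivative hardly affects the ranking of the offspring. It performs an almost unbiased multiplicative random walk, which, for small steps, tends to zero whatever the sign of the curvature. For diagonal saddles this is enough. Once the coordinates are coupled, the unstable ones repeatedly take control of the selection and start to escape. We arrange that a fast stable coordinate soon takes control back and hands it to a slow stable coordinate, which keeps it for much longer.

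Section 2 defines the algorithm and collects some elementary estimates. Section 3 treats maxima, diagonal saddles and coupled saddles, in this order. Section 4 compares the results with earlier work, and Section 5 lists open questions.

## 2 Notations and algorithm

Throughout, $\lambda\ge2$ and $\sigma>0$. The $\mathcal N^{n,i}$ ($n\ge0$, $1\le i\le\lambda$) are independent standard Gaussian vectors of $\mathbb R^d$, and $N$ is a standard normal variable. The symbol $\circ$ denotes the coordinatewise product and $|\cdot|$ the Euclidean norm. The algorithm is (23) of [1] with $H_k=\partial f/\partial x_k$:

$$X^{n+1}=\arg\min\{f(X^n+\sigma\,\nabla f(X^n)\circ\mathcal N^{n,i}),\ 1\le i\le\lambda\}.\tag{1}$$

Ties go to the smallest index. We write $\xi^n$ for the selected Gaussian vector, $\Lambda_n=\max_i|\mathcal N^{n,i}|$, $\mathcal F_n$ for the past before generation $n$, and $\mathbb P_x,\mathbb E_x$ when $X^0=x$. For a symmetric matrix $A$, we set $f_A(x)=\frac12x^TAx$. The *index* of $A$ is its number of negative eigenvalues.

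**Assumption (H).** *The function $f$ is $C^2$, and $\|D^2f(x)\|\le M$ for all $x$.*

Assumption (H2) of [1] holds as soon as $f$ satisfies (H) and is bounded from below.

Two invariances will be used. Replacing $f$ by $\sigma f$ reduces (1) to the case $\sigma=1$. Replacing $f$ by $f(t\,\cdot)/t^2$ and $X^0$ by $X^0/t$ replaces $X^n$ by $X^n/t$.

**Lemma 1.**

*(i) For $0<p<1$ there is $K_p\ge1$ such that $\mathbb E|z+tN|^{-p}\le K_p(z^2+t^2)^{-p/2}$ for all $(z,t)\neq0$.*

*(ii) For $p>-1$, $\mathbb E|1+tN|^p=1+\frac12p(p-1)t^2+o(t^2)$ as $t\to0$.*

*(iii) For every $a>0$ there is $q\in(0,1)$ such that $\inf_{t\ge a}\mathbb E|1+tN|^q>1$.*

*Proof.* For (i), assume $z^2+t^2=1$. The density of $z+tN$ on $[-\frac12,\frac12]$ is then bounded by an absolute constant.

For (ii), use Taylor's formula on $\{|tN|\le\frac12\}$. The complement contributes an exponentially small term.

For (iii), note that $\mathbb E|1+tN|>1$ for all $t>0$, since $1+tN$ has mean $1$ and takes negative values. Moreover, $\mathbb E|1+tN|^q$ is continuous in $(q,t)$ and tends to infinity with $t$, uniformly in $q\in[\frac12,1]$. Any $q$ close enough to $1$ is therefore suitable. □

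Since $\xi^n$ is one of the $\mathcal N^{n,i}$, every nonnegative function $\varphi$ satisfies

$$\mathbb E(\varphi(\xi^n)\,|\,\mathcal F_n)\le\lambda\,\mathbb E\varphi(\mathcal N^{0,1}).\tag{2}$$

If (H) holds and $\nabla f(0)=0$, then

$$|X^{n+1}|\le(1+\sigma M\Lambda_n)|X^n|,\tag{3}$$

$$\mathbb E(|X^{n+1}|^{-p}\,|\,\mathcal F_n)\le\lambda K_pd^{p/2}|X^n|^{-p}\qquad(0<p<1).\tag{4}$$

To get (4), apply (2) and Lemma 1(i) to the largest coordinate of $X^n$. In particular, if $X^0\ne0$, then almost surely $X^n\neq0$ for all $n$, and $\ln(|X^{n+1}|/|X^n|)$ has a bounded conditional second moment.

**Lemma 2.** *Under (H),*

$$\mathbb E(f(X^{n+1})\,|\,\mathcal F_n)\le f(X^n)-\sigma\Big(\frac1{\sqrt{\pi d}}-\frac{\sigma M}2\Big)|\nabla f(X^n)|^2 .$$

*Proof.* Let $g=\nabla f(X^n)$, $L_i=\langle g\circ g,\mathcal N^{n,i}\rangle$ and $Q_i=|g\circ\mathcal N^{n,i}|^2$. Let $I\in\{1,2\}$ be the index of the smaller of $L_1,L_2$. Then

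$$f(X^{n+1})\le f(X^n)+\sigma L_I+\tfrac12\sigma^2MQ_I.$$

The conditional mean of $L_I$ is $-|g\circ g|/\sqrt\pi\le-|g|^2/\sqrt{\pi d}$. Changing the signs of both Gaussian vectors switches $I$ and preserves $Q_1,Q_2$, so the conditional mean of $Q_I$ is $|g|^2$. □

**Remark 1.** If $\sigma M\sqrt d\le1$, then $f(X^n)$ is a supermartingale. If $f$ is also bounded from below, then $\sum_n\mathbb E|\nabla f(X^n)|^2<\infty$, so the gradient tends to zero in $L^2$ and almost surely. Section 3.4 of [1] announces a threshold independent of $d$, but does not justify the passage from the minimum of a sum over coordinates to the one-dimensional minimum. We do not use that threshold. In Theorems 2(a) and 3, $\sigma M$ can be arbitrarily small, so these examples lie in both ranges.

**Lemma 3.** *Let $A$ be invertible. Suppose that $f_\nu\to f_A$ and $\nabla f_\nu\to\nabla f_A$ uniformly on bounded sets, and that $x^{(\nu)}\to x\ne0$. Run (1) from $(f_\nu,x^{(\nu)})$ and from $(f_A,x)$ with the same Gaussian vectors. Then, for each $n$, almost surely, the first $n$ selected indices agree for large $\nu$, and the $n$-th iterates converge.*

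*Proof.* At a point $y\neq0$, the value of $f_A$ at an offspring is a nonconstant polynomial in its Gaussian vector, so its law has no atom. The limiting run thus almost surely has no ties, and the claim follows by induction on $n$. □

The lemma applies to $f_{A_\nu}$ when $A_\nu\to A$. It also applies to $f(t\,\cdot)/t^2$ as $t\to0$, when $f(0)=0$, $\nabla f(0)=0$ and $D^2f(0)=A$.

## 3 Convergence to critical points that are not minimizers

All proofs in this section are written for $\sigma=1$.

### 3.1 Local maxima

**Theorem 1.** *Assume (H), and let $x^*$ be a critical point with negative definite Hessian. Then, for every $\sigma>0$ and every $x\ne x^*$, $\mathbb P_x(X^n\to x^*)=0$.*

*Proof.* Take $x^*=0$ and $f(0)=0$, and put $A=D^2f(0)$ and $\|x\|^2=-x^TAx$.

On $f_A$, selection maximizes $\|\cdot\|$. Project the first two offspring on $x$ for the associated scalar product, and write the two projections in terms of their half-sum and half-difference. This gives, for some $t>0$ and independent standard normal variables $U,U'$,

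$$\frac{\|X^1\|}{\|x\|}\ge\max_\pm|1+t(U\pm U')|=|1+tU|+t|U'|>|1+t(U+\mathrm iU')|\quad\text{a.s.}$$

By Jensen's formula, the mean of $\ln|1+z|$ on any circle centred at $0$ is nonnegative. Hence $\mathbb E_x\ln(\|X^1\|/\|x\|)>0$ on $f_A$, for every $x\neq0$.

Now return to $f$ and put $Z_n=\ln(\|X^{n+1}\|/\|X^n\|)$. By (3) and (4), its conditional second moment is bounded. Rescaling, Lemma 3 and compactness of the sphere therefore give $c,\varepsilon>0$ such that $\mathbb E(Z_n|\mathcal F_n)\ge c$ whenever $0<|X^n|\le\varepsilon$. By the strong law for martingales,

$$\frac1n\sum_{k<n}\big(Z_k-\mathbb E(Z_k|\mathcal F_k)\big)\to0\quad\text{a.s.}$$

On the event $\{X^n\to0\}$ this forces $\ln\|X^n\|\to+\infty$, so that event has probability zero. □

**Remark 2.** In dimension one, the critical points with $f''<0$ are isolated, hence countable. So Theorem 5 of [1] can be improved there: from a non-critical starting point, almost surely, any critical point to which $X^n$ converges satisfies $f''\ge0$.

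### 3.2 Diagonal saddles

**Theorem 2.** *Let $1\le m<d$, let $a,s>0$, and let*

$$\sigma f(x)=\frac a2\sum_{j\le m}x_j^2-\frac s2\sum_{j>m}x_j^2 .$$

*Assume that, for some $p\in(0,1)$,*

$$\mathbb E|1+aN|^p<1,\qquad\mu\,\mathbb E|1+sN|^p<1,\qquad\text{where }\ \mu=\mathbb E\max_{i\le\lambda}\prod_{j\le m}|1+a\mathcal N^{0,i}_j|^{-p/m}.\tag{5}$$

*Then, from every $x$ with $x_1\cdots x_m\ne0$, $X^n$ converges geometrically to $0$ with positive probability. Condition (5) holds in each of the following cases:*

*(a) $s$ is below an absolute constant, and $a$ is small enough given $s,m,\lambda$;*

*(b) $s=\kappa a$ with $\kappa>1$, $a$ is small enough given $\kappa$, and $m$ is large enough given $\kappa,a,\lambda$.*

*Proof.* One generation multiplies $x_j$ by $1+a\xi_j$ if $j\le m$, and by $1-s\xi_j$ if $j>m$.

Let $j\le m$. With all other variables fixed, the indicator that offspring $i$ is selected is a nonincreasing function of $|1+a\mathcal N_j^{n,i}|$. It is thus negatively correlated with $|1+a\mathcal N_j^{n,i}|^p$. Summing over $i$ gives

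$$\mathbb E(|1+a\xi^n_j|^p\,|\,\mathcal F_n)\le\mathbb E|1+aN|^p<1.$$

So $X^n_j\to0$ geometrically, almost surely.

Next put $S(x)=\sum_{j>m}|x_j|^p/|x_1\cdots x_m|^{p/m}$. In $\mathbb E_xS(X^1)$, the $j$-th term of $S(x)$ is multiplied by

$$\mathbb E_x\Big(|1-s\xi^0_j|^p\prod_{k\le m}|1+a\xi^0_k|^{-p/m}\Big).$$

If $x\ne0$ and $x_{m+1}=\dots=x_d=0$, then $\xi_j^0$ is standard normal and independent of $\xi^0_1,\dots,\xi^0_m$. This factor is then at most $\mu\,\mathbb E|1+sN|^p<1$. By Lemma 3, dominated convergence and compactness, it is at most $1$ whenever $x/|x|$ is close to that subspace. This includes all $x$ with $S(x)\le S_1$, for some $S_1>0$.

Thus $S(X^n)$, stopped when it exceeds $S_1$, is a nonnegative supermartingale. With probability at least $1-S(x)/S_1$ it never exceeds $S_1$, and then all coordinates tend to zero geometrically. Finally, $S(X^1)<S_1$ has positive probability from any admissible $x$. It suffices that all offspring have $|\mathcal N_j|\le1/(2a)$ for $j\le m$, and $\mathcal N_j$ close enough to $1/s$ for $j>m$.

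For (a), take $p=\frac12$ and use Lemma 1(ii). We have $\mu\to1$ as $a\to0$, uniform integrability being provided by Lemma 1(i).

For (b), choose $p$ with $(1-p)\kappa^2>1+p$. Lemma 1(ii) gives $\mathbb E|1+aN|^p<1$ and $\mathbb E|1+aN|^{-p}\,\mathbb E|1+\kappa aN|^p<1$ for small $a$. Jensen's inequality gives $\mu\le\lambda^{1/m}\mathbb E|1+aN|^{-p}$, and we let $m\to\infty$. □

In case (a) the negative curvature is the dominant one. In case (b) the two curvatures can be nearly equal in size, at the price of a dimension so large that Remark 1 need not apply.

**Remark 3.** The examples can be made bounded from below. Let $\psi$ be smooth, with $\psi=0$ on $[0,1]$, $0\le\psi''\le2$, and $\psi''=2$ on $[2,\infty)$. The function

$$f^L(x)=f_A(x)+\|A\|L^2\psi(|x|/L)\tag{6}$$

tends to $+\infty$ at infinity, satisfies (H) with $M=3\|A\|$, and equals $f_A$ for $|x|\le L$. A run on $f_A$ that converges geometrically almost surely has all its offspring in a bounded set. So, for a given $x$, the conclusion of Theorem 2 also holds for $f^L$ when $L$ is large.

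### 3.3 Coupled saddles

The proof of Theorem 2 uses the invariance of the stable subspace, which a generic perturbation destroys. The next result needs no such structure.

**Theorem 3.** *Let $\lambda\ge2$, $\sigma>0$, $M>0$, $d\ge3$ and $1\le k\le d-2$. There is a nonempty open set $\mathcal U$ of invertible symmetric $d\times d$ matrices, of index $k$ and norm less than $M$, with the following properties.*

*(i) If $A\in\mathcal U$ and $f=f_A$, there are $p,C>0$ and $\theta<1$ such that*

$$\mathbb E_x|X^n|^p\le C\theta^n|x|^p\qquad\text{for all }x\text{ and }n.$$

*In particular, from every starting point, $X^n\to0$ almost surely at a geometrical rate.*

*(ii) If $f$ is $C^2$ with bounded Hessian, $\nabla f(x^*)=0$ and $D^2f(x^*)\in\mathcal U$, there are $p,C>0$ such that*

$$\mathbb P_x(X^n\to x^*)\ge1-C|x-x^*|^p\qquad\text{for all }x.$$

The proof rests on Lemmas 4 to 7. Lemma 4 reduces it to finding a single matrix. Lemmas 5 and 6 show that, for our matrix, the algorithm stays for a long time in a cone where it contracts. Lemma 7 shows that it enters this cone in a much shorter time.

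#### 3.3.1 A criterion for attraction

Let $\mathcal A$ be the set of invertible symmetric matrices $A$ such that, on $f_A$, we have $\sup_{|x|=1}\mathbb E_x|X^T|^p<1$ for some $T\ge1$ and $p>0$.

**Lemma 4.** *The set $\mathcal A$ is open, and its elements have properties (i) and (ii). An invertible $A$ belongs to $\mathcal A$ if, for some $T$, $\mathbb E_x\ln|X^T|<0$ for all unit vectors $x$.*

*Proof.* By Lemma 3 and (3), $\mathbb E_x|X^T|^p$ is continuous in $(A,x)$. Hence $\mathcal A$ is open.

For (ii), take $x^*=0$ and $f(0)=0$. Rescaling, Lemma 3 and (3) give $\varepsilon>0$ and $\theta_0<1$ such that $\mathbb E_x|X^T|^p\le\theta_0|x|^p$ for $|x|\le\varepsilon$. Let $\zeta$ be the first $n$ with $|X^{nT}|>\varepsilon$. The maximal inequality for supermartingales gives

$$\mathbb P_x(\zeta<\infty)\le(|x|/\varepsilon)^p.$$

With (3) we also get $\mathbb E_x(|X^{nT+j}|^p;\,\zeta>n)\le C\theta_0^n|x|^p$ for $0\le j<T$. By the Borel–Cantelli lemma, $X^n\to0$ geometrically on $\{\zeta=\infty\}$. For $f_A$ we may take $\varepsilon=\infty$, which gives (i).

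Finally, $(|X^T|^p-1)/p$ decreases to $\ln|X^T|$ as $p\downarrow0$. Under the last hypothesis, the open sets $\{x:\mathbb E_x|X^T|^p<1\}$ therefore cover the unit sphere. By Jensen's inequality they grow as $p$ decreases, so by compactness one of them is the whole sphere. □

#### 3.3.2 The example

Let $J=\{3,\dots,d\}$. Choose signs $e_j=\pm1$ for $j\in J$, exactly $k$ of them negative. With $y=x_1+bx_2$, define

$$F(x)=\frac a2\,y^2+\frac b2\,x_2^2+\frac s2\sum_{j\in J}e_jx_j^2+\delta\,y\sum_{j\in J}x_j .\tag{7}$$

Coordinate $1$ is the fast stable one and coordinate $2$ the slow stable one. The parameter $\delta$ couples them to the coordinates in $J$. The gradient $g=\nabla F(x)$ satisfies

$$g_1=ay+\delta\sum_{j\in J}x_j,\qquad g_2=b(g_1+x_2),\qquad g_j=se_jx_j+\delta y\quad(j\in J).$$

Let primes denote values after one generation, and put $\Delta=y'-y=g_1\xi_1+bg_2\xi_2$. Then

$$x_2'=x_2+g_2\xi_2,\qquad g_1'=g_1+a\Delta+\delta\sum_{j\in J}g_j\xi_j,\qquad g_j'=g_j(1+se_j\xi_j)+\delta\Delta .\tag{8}$$

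For $x\ne0$ we shall follow the quantities

$$D=(x_2^2+g_2^2)^{1/2},\qquad u=\max_{j\in J}|g_j|,\qquad r=u/D\in[0,\infty],$$

and write $D_n,u_n,r_n$ for their values at $X^n$. For $b\le1$ we have $|g_1|\le2D/b$. Since $D'\ge|x_2+g_2\xi_2|$, inequality (2) and Lemma 1(i) give, whenever $D>0$ and for all values of the parameters,

$$\mathbb E(D/D')^p\le\lambda K_p\qquad(0<p<1).\tag{9}$$

The parameters are chosen in the following order.

1. Fix $a>0$ with $2a\le\min(M,1/\sqrt d)$.
2. By Lemma 1(iii), fix $q\in(0,1)$ with $\omega:=\inf_{t\ge a}\mathbb E|1+tN|^q>1$. Fix $\beta\in(q,1)$.
3. Let $\Lambda=\max_{i\le\lambda,\,j\in J}|\mathcal N^{0,i}_j|$. By Lemma 1(ii) and dominated convergence, fix $s\in(0,a)$ so small that
$$\gamma:=\mathbb E|1+sN|^\beta<1,\qquad\omega':=\omega\,\mathbb E(1+s\Lambda)^{-q}>1 .$$
4. Fix an integer $\ell\ge1$ with $4dK_\beta\gamma^\ell\le1$.

The next lemma determines $b$. The coupling $\delta$ is chosen last.

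**Lemma 5.** *Let $\delta=0$. If $b>0$ is small enough, then $\mathbb E_x(D_0/D_\ell)^\beta\le2K_\beta$ for every $x\ne0$ with $x_j=0$ for all $j\in J$.*

*Proof.* Otherwise there is a sequence of counterexamples with $b\to0$, $D_0=1$ and $(x_2,g_2)\to(z,w)$, where $z^2+w^2=1$. Put $W=bg_1=g_2-bx_2$, so that initially $W\to w$. The coordinates in $J$ stay at zero, and (8) becomes

$$x_2'=x_2+(W+bx_2)\xi_2,\qquad W'=W(1+a\xi_1)+ab^2(W+bx_2)\xi_2 .$$

Selection minimizes $2ab^2F(x')=W'^2+ab^3x_2'^2$. We use the same Gaussian vectors along the sequence.

If $w=0$, then, whatever the selected indices, $W$ tends to $0$ at each of the first $\ell$ generations. Hence $X_2^\ell\to z=\pm1$.

If $w\neq0$, then almost surely, for small $b$, each of the first $\ell$ generations selects the offspring that minimizes $|1+a\mathcal N_1^{n,i}|$. Write $\bar\xi^n$ for its Gaussian vector. Then

$$X^\ell_2\to z+\sum_{n<\ell}w_n\bar\xi_2^n,\qquad w_n=w\prod_{t<n}(1+a\bar\xi_1^t).$$

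Given the first coordinates of all the Gaussian vectors, this limit is normal, with mean $z$ and variance at least $w^2$.

In both cases, by Lemma 1(i), the limit of $|X_2^\ell|^{-\beta}$ has mean at most $K_\beta$. Now $D_\ell^{-\beta}\le|X_2^\ell|^{-\beta}$, and the variables $D_\ell^{-\beta}$ are uniformly integrable by (9) with $p\in(\beta,1)$. Hence $\limsup\mathbb ED_\ell^{-\beta}\le K_\beta$, a contradiction. □

Fix such a $b\le1$, small enough also that $\|D^2F\|<2a$ when $\delta=0$. For small $\delta\ge0$, the Hessian of $F$ is then invertible, of index $k$ and of norm less than $2a$. Moreover, $D+u$ is a norm equivalent to $|x|$, uniformly in $\delta$. From now on, **no constant depends on $\delta$ or on $x$**.

#### 3.3.3 Staying in the contracting cone

Let $V(x)=\frac a2y^2+\frac b2x_2^2+\sum_{j\in J}x_j^2$, a positive definite form, and let $V_n=V(X^n)$.

**Lemma 6.** *There are $r_1\in(0,1]$ and $c,C>0$ such that, for small $\delta$ and $r(x)\le r_1$,*

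$$\mathbb E_xr_\ell^\beta\le r(x)^\beta+C\delta^\beta,\qquad\mathbb E_x\ln(V_\ell/V_0)\le-c .$$

*Proof.* Suppose that $r(x)\le1$, so that $|x|\le CD_0$. Put

$$P_j=\prod_{n<\ell}(1+se_j\xi_j^n),\qquad\Pi=\prod_{n<\ell}(1+\Lambda_n).$$

Iterating the last relation of (8) and using (3), we get $|g_j(X^\ell)|\le u_0|P_j|+C\delta D_0\Pi$. Since $t\mapsto t^\beta$ is subadditive,

$$\mathbb E_xr_\ell^\beta\le r(x)^\beta\,\Sigma(x,\delta)+C\delta^\beta\,\mathbb E_x(\Pi D_0/D_\ell)^\beta,\qquad\Sigma(x,\delta)=\sum_{j\in J}\mathbb E_x(|P_j|D_0/D_\ell)^\beta .$$

We have $|P_j|\le\Pi$, and $\Pi$ has moments of all orders. By (9) and Hölder's inequality, all these integrands are bounded in $L^{1+\varepsilon}$ for some $\varepsilon>0$. It therefore suffices to prove that $\Sigma\le1$ and $\mathbb E_xV_\ell\le e^{-c}V_0$, and to apply Jensen's inequality to the latter.

Suppose first that $\delta=0$ and that $x_j=0$ for all $j\in J$. The variables $\xi_j^n$, $j\in J$, play no part in the selection, so they are independent standard normal variables, independent of $D_\ell$. Lemma 5 gives

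$$\Sigma\le2dK_\beta\gamma^\ell\le\tfrac12 .$$

Moreover $V=F$ along the run, so Lemma 2 and $2a\sqrt d\le1$ give $\mathbb E_xV_\ell<V_0$.

With $|x|=1$, these pairs $(x,\delta)$ form a compact set. By Lemma 3 and uniform integrability, both required inequalities hold on a neighbourhood of it, for some $c>0$. This neighbourhood contains all pairs with $|x|=1$ and with $r(x)$ and $\delta$ small enough. Homogeneity concludes the proof. □

#### 3.3.4 Entering the contracting cone

**Lemma 7.** *Let $r_*>0$ and $\tau=\inf\{n\ge0:r_n\le r_*\}$. There is $C$ such that, for small $\delta>0$ and all $x\ne0$,*

$$\mathbb E_x\tau\le C\delta^{-q}.$$

*Proof.* Put $\rho=|g_1|/u$. This ratio measures how close the fast coordinate is to taking control of the selection.

*Step 1: growth of $\rho$.* Fix $\eta>0$ with $1+\eta<\omega'$. We claim that there are $R\ge2/b$ and $K\ge1$ such that, for small $\delta>0$,

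$$\mathbb E\min(\rho',1)^q\ge(1+\eta)\rho^q\qquad\text{whenever }r>R\text{ and }\rho\ge K\delta.\tag{10}$$

Otherwise there is a sequence of counterexamples with $u=1$, $r\to\infty$, $\delta\to0$ and $\delta/\rho\to0$. Let $h=(g_1^2+b^2g_2^2)^{1/2}$. Then $h\to0$ and $\delta/h\to0$. Along a subsequence, $(g_1,bg_2)/h$ tends to a unit vector $(\alpha_1,\alpha_2)$, and $x$ tends to a nonzero point at which $g_1=g_2=0$ for $\delta=0$.

At this limit point, selection depends only on the coordinates in $J$. So, for the vector $\xi$ selected there, $Z=\alpha_1\xi_1+\alpha_2\xi_2$ is standard normal and independent of $\Lambda$. By Lemma 3 and (8), almost surely,

$$g_1'/h\to\alpha_1+aZ,\qquad\limsup u'\le1+s\Lambda .$$

Fatou's lemma gives

$$\liminf h^{-q}\,\mathbb E\min(\rho',1)^q\ge\mathbb E|\alpha_1+aZ|^q\;\mathbb E(1+s\Lambda)^{-q}.$$

The right-hand side is positive. If $\alpha_1\ne0$, it is at least $\omega'|\alpha_1|^q$, because $a/|\alpha_1|\ge a$. In either case it exceeds $(1+\eta)|\alpha_1|^q$. Since $\rho/h\to|\alpha_1|$, this is a contradiction, and (10) follows.

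Note that $r>R$ implies $|g_1|\le u$ and $|g_2|\le u$. In particular $\rho\le1$ there.

*Step 2: small values of $\rho$.* Let $r>R$, and fix $H>0$ with $1+aH\ge16K$. Consider the event that every offspring satisfies the following two conditions:

- $\mathcal N_1\in[H,H+1]$;
- for each $j\ge2$, $|\mathcal N_j|\in[\frac12,1]$, and the sign of $\mathcal N_j$ is prescribed so that $g_j\mathcal N_j$ is zero or has the sign of $g_1$ (taken positive if $g_1=0$).

Its probability is a constant $c_1>0$. On this event, (8) gives $|g_1'|\ge16K|g_1|+\delta u/2$. It also gives $u'\le(1+s)u+\delta(H+2)u\le2u$ for small $\delta$. Hence

$$\mathbb P(\rho'\ge8K\rho+\delta/4)\ge c_1 .\tag{11}$$

Let $c_2=\frac12\min(\eta,\,c_1(2^q-1))$, assume $2K\delta\le1$, and define

$$\varphi=\min(\max(\rho,K\delta),1)^q+c_2\delta^q\,\mathbf 1_{\{\rho\ge\delta/4\}}\in[0,2].$$

For $r>R$ there are three cases.

- If $\rho\ge K\delta$, the first term gains at least $\eta\delta^q$ in mean by (10). The second loses at most $c_2\delta^q$.
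- If $\delta/4\le\rho<K\delta$, the first term is at its minimum. By (11), $\rho'\ge2K\delta$ with probability at least $c_1$, so this term gains at least $c_1(2^q-1)\delta^q$ in mean. The second loses at most $c_2\delta^q$.
- If $\rho<\delta/4$, both terms are at their minimum. By (11), the second gains at least $c_1c_2\delta^q$ in mean.

In all three cases,

$$\mathbb E\varphi'\ge\varphi+c_1c_2\delta^q.\tag{12}$$

*Step 3: the region $r\le R$.* Consider the event that every offspring satisfies the following three conditions:

- $|\mathcal N_1|\le1$;
- $|\mathcal N_2|\in[1,2]$, with the sign prescribed so that $x_2g_2\mathcal N_2\ge0$;
- $|1+se_j\mathcal N_j|\le r_*/(2R)$ for all $j\in J$.

Its probability is a constant $c_3>0$. On this event, (8) gives $D'\ge|x_2|+|g_2|\ge D$ and $u'\le r_*D/2+C\delta D$. So $r'\le r_*$ for small $\delta$.

*Step 4: the hitting time.* Put $\Psi_n=\varphi(X^n)$ for $n<\tau$, and $\Psi_n=3/c_3$ for $n\ge\tau$. On $\{\tau>n\}$, the conditional mean of $\Psi_{n+1}-\Psi_n$ is at least $c_1c_2\delta^q$. Indeed, if $r_n>R$ this follows from (12) and $3/c_3\ge2$. If $r_n\le R$, Step 3 gives $\mathbb E(\Psi_{n+1}|\mathcal F_n)\ge3\ge\Psi_n+1$.

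Since $0\le\Psi_n\le3/c_3$, we obtain $c_1c_2\delta^q\,\mathbb E_x(\tau\wedge n)\le3/c_3$ for every $n$. □

#### 3.3.5 Proof of Theorem 3

By (3), there is $\Gamma>0$ such that $\mathbb E(\ln(V_{n+1}/V_n)|\mathcal F_n)\le\Gamma$ in every state. With $c$ and $r_1$ from Lemma 6, set

$$\eta_0=\frac c{2(c+\Gamma\ell)},\qquad r_*^\beta=\frac{\eta_0}2\,r_1^\beta,\qquad T=\big\lceil\delta^{-(q+\beta)/2}\big\rceil .$$

Since $q<\beta$, we have $T\delta^\beta\to0$ and $T\delta^q\to\infty$ as $\delta\to0$.

Suppose first that $r(x)\le r_*$. Over $\ell$ generations, the conditional mean of $\min(r,r_1)^\beta$ increases by at most $C\delta^\beta$. This follows from Lemma 6 if $r\le r_1$, and is trivial otherwise. Hence, for small $\delta$ and all $n\le T$,

$$\mathbb P_x(r_{n\ell}>r_1)\le\frac{r_*^\beta+CT\delta^\beta}{r_1^\beta}\le\eta_0 .$$

By Lemma 6 again, each block of $\ell$ generations changes $\mathbb E_x\ln V$ by at most $-c(1-\eta_0)+\Gamma\ell\eta_0=-c/2$. Therefore

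$$\mathbb E_x\ln(V_t/V_0)\le-\frac c{2\ell}\,t+C\qquad(0\le t\le T).$$

For an arbitrary $x\neq0$, apply the strong Markov property at $\tau\wedge T$, and then Lemma 7:

$$\mathbb E_x\ln\frac{V_T}{V_0}\le\Big(\Gamma+\frac c{2\ell}\Big)\mathbb E_x\tau-\frac c{2\ell}\,T+C\le C'\delta^{-q}-\frac c{2\ell}\,T .$$

The right-hand side does not depend on $x$ and tends to $-\infty$ as $\delta\to0$. Since $V$ is comparable to $|x|^2$, for small $\delta>0$ we get $\mathbb E_x\ln|X^T|<0$ for all unit vectors $x$. By Lemma 4, $D^2F\in\mathcal A$.

We take for $\mathcal U$ the set of matrices in $\mathcal A$ of index $k$ and norm less than $M$. It is open and contains $D^2F$. For a general $\sigma$, apply this with $\sigma M$ in place of $M$ and divide the matrices by $\sigma$. □

### 3.4 Functions bounded from below

**Corollary 1.** *Let $\lambda,\sigma,M,d,k$ be as in Theorem 3, and let $\varepsilon>0$. There is a smooth function $f$, satisfying (H) and tending to $+\infty$ at infinity, with a nondegenerate saddle of index $k$ at $0$, such that $f(X^n)$ is a supermartingale and*

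$$\mathbb P_x(X^n\to0)\ge1-\varepsilon\qquad\text{for all }|x|\le1 .$$

*Proof.* Apply Theorem 3 with the bound $\frac13\min(M,1/(\sigma\sqrt d))$, take $A\in\mathcal U$, and let $f=f^L$ be given by (6). Lemma 2 gives the supermartingale property. We have $f^L=L^2f^1(\cdot/L)$, so part (ii) applied to $f^1$ bounds the failure probability by $C(|x|/L)^p$. It remains to take $L$ large. □

**Remark 4.** The unit ball contains points with $f(x)<f(0)$, from which the algorithm therefore climbs to the saddle. At these points $1-\varepsilon$ cannot be replaced by $1$, by Fatou's lemma for a supermartingale bounded from below.

On $f_A$ itself the probability is $1$. Yet Lemma 2 and the inequality $|Ax|^2\ge-c\,f_A(x)$ give $\mathbb Ef_A(X^{n+1})\le(1+c')\,\mathbb Ef_A(X^n)$ for some $c'>0$. So, if $f_A(x)<0$, then $\mathbb E_xf_A(X^n)\to-\infty$ geometrically, while $f_A(X^n)\to0$ almost surely.

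## 4 Discussion

With respect to [1], the results locate the limit of Theorem 5. Its conclusion extends to the second-order condition in dimension one, and in no higher dimension. For $d\ge3$, no smaller critical step-size depending only on $\lambda$, $d$ and $M$ can repair this, even if one restricts to a dense class of Hessians. Remark 4 also shows that the expected decrease of $f$, on which the analysis of [1] rests, can misrepresent almost every run near a saddle.

The closest work on ES is that of Glasmachers. Premature convergence of the $(1+1)$-ES at saddles of sharp ridges is proved in [5], and is excluded at nondegenerate quadratic saddles in [6]. He points out in [6] that the analysis does not extend easily to non-elitist algorithms or to other step-size rules. Theorem 3 shows that, for such an algorithm, the opposite conclusion can hold. Non-elitism is essential for part (i), since an elitist algorithm cannot return to a saddle from a lower level.

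The closest examples are those of Ziyin et al. [12, 13] for stochastic gradient descent. They show that noise vanishing at a critical point can make it attracting, and that moments fail to detect this. The underlying stabilization by multiplicative noise is classical [8], and it is also what drives Theorem 2. In [12, 13] the sampling noise is part of the problem instance, and one dimension suffices. Here only $f$ can be chosen, and Theorem 1 rules out the one-dimensional mechanism. The new ingredient is the comparison of the times $\delta^{-q}$ and $\delta^{-\beta}$ in Section 3.3.

Some of the tools have precedents. Fractional moments of multiplicative recursions are used as in Kesten's theory [7], and logarithmic drift for ES as in [2]. Passing from a quadratic model to a smooth function is in the spirit of [4], which concerns local minima.

Theorem 3 has two limitations. The set $\mathcal U$ depends on $\lambda$ and $\sigma$, and we do not claim that a fixed saddle attracts for all small $\sigma$. Also, the construction relies on $\mathbb E|1+aN|>1$, an excess that is exponentially small in $1/a^2$. For small $\sigma M$ our matrices are therefore extremely ill-conditioned, and the time scales are very long. The theorem restricts what can be proved about the algorithm and does not predict typical short runs.

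## 5 Conclusions and perspectives

For every $\lambda\ge2$ and $\sigma>0$, the non-isotropic ES of [1] can be attracted by nondegenerate critical points of every index from $1$ to $d-1$, and is never attracted by one of index $d$. For indices up to $d-2$, there is an open set of Hessians for which the attraction is global and almost sure on the quadratic form.

Two questions remain open. The first is whether, for small $\sigma M$, an open set of attracting Hessians of index $d-1$ exists, in particular in the plane. Our construction needs two positive eigenvalues. The second is how small $\sigma$ must be, in terms of the conditioning of a given saddle, to ensure that it is avoided.
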